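\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bThe}{\mathbf{\Theta}}
\newcommand{\bOme}{\mathbf{\Omega}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cone}{\mathfrak{P}_{m}^{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

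\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\title{\Large\textbf{On the noncentral generalised Wishart density}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the series of D\'{\i}az-Garc\'{\i}a and Guti\'errez-J\'aimez for the
noncentral generalised Wishart density of order $m$ with $n\geq m$ degrees of freedom. As in
their proof, the generator is assumed to be represented by its Taylor series. The terms of the
series are conditional moments of one real variable, and they are read off from a Gaussian
integral. No Jacobian of a matrix factorisation and no integral over the Stiefel manifold is
needed. The proof covers the real, complex and quaternion cases for every $m$, and the
octonion case for $m\leq2$. For octonions with $m\geq3$ the statement is shown to fail.
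\end{abstract}

\section{Introduction}\label{sec1}

The noncentral Wishart density was expressed through a Bessel function of matrix argument by
\citet{h:55}, and through zonal polynomials by \citet{j:61}; see \citet{j:64} for the complex
case. For real elliptical models it was studied by \citet{tfd:89} and \citet{dg:06}. The main
result of \citet[Theorem 3.1]{dg:10a} gives the density for elliptical models over the real
normed division algebras, and their results on eigenvalues are deduced from it.

Their proof factorises the sample matrix, expands the generator in a Taylor series and
integrates over the Stiefel manifold. It calls on three Jacobians, on the volume of that
manifold and on a formula for its moments. The moment formula, proved in \citet{dg:10b}, rests
in turn on the Stiefel integral for the Bessel function ${}_0F_1$; see also \citet{t:84} for the
real case. With the polar decomposition one Jacobian would be enough, but the other ingredients
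would remain.

None of them is needed. The elliptical density depends on the standardised sample matrix $\bY$
only through $\bS=\bY^*\bY$ and one real linear form $u(\bY)$. It is therefore enough to know
the conditional moments of $u$ given $\bS$, and their Laplace transforms are the coefficients of
a Gaussian integral. The same Gaussian integral, applied to a single row, gives the Laplace
transform of the Jack polynomials, and with it the normalising constant. About these polynomials
we use only their definition.

The tools are classical. In the normal case the density has long been identified by its Laplace
transform, see \citet{h:55} and \citet{lm:18}. The closest argument known to us is that of
\citet[Proposition 4.1]{bd:12}, who treats the normal case on symmetric cones and quotes the
inverse transform. Images of Lebesgue measure under quadratic maps are identified in the same
way by \citet[Chapter XVI]{fk:94} and \citet{gi:14}. The Taylor expansion is that of
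\citet{dg:10a}, and Lemmas \ref{lemq} and \ref{lemC} below are known results, proved here so
that nothing is hidden in them. What this paper adds is the shortcut through conditional
moments, which deals with all generators at once.

Two restrictions should be made explicit. The Taylor expansion of the generator is assumed in
the original proof although not in the original statement, and it cannot be omitted. Also,
\citet{dg:10a} warn that many octonion results are conjectural. With octonion products bracketed
as in Section \ref{sec3}, we prove the theorem for $m\leq2$ and show that it fails for $m\geq3$.

Section \ref{sec2} fixes the notation and evaluates three integrals. The density is derived in
Section \ref{sec3}, and Section \ref{sec4} contains the additional verifications required by the
octonions.

\section{Preliminary results}\label{sec2}

\subsection{Notation and real normed division algebras}\label{sec21}

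Let $\mathfrak F$ be the real, complex, quaternion or octonion algebra, of real dimension
$\beta=1,2,4$ or $8$; see \citet{b:02}. The proofs are written for $\beta\leq4$, and are carried
over to $\beta=8$, $m\leq2$ in Section \ref{sec4}.

We write $\tr$ for the real part of the trace, $\etr=\exp\tr$, and $\ip{\bA}{\bY}=\tr\bA^*\bY$.
The cone of positive definite Hermitian $m\times m$ matrices is $\cone$, and $|\bS|$ is the
product of the $m$ eigenvalues of a Hermitian matrix $\bS$. The Lebesgue measure $(d\bY)$ on
$\mathfrak F^{n\times m}$ refers to the real coordinates of all the entries, and $(d\bS)$ to
those of the entries on and above the diagonal. Put $p=(m-1)\beta/2+1$. For $a>p-1$ and a
partition $\kappa=(k_1\geq\dots\geq k_m\geq0)$ of $k$, let
$$
  \Gamma_m^\beta[a]=\pi^{m(m-1)\beta/4}\prod_{i=1}^m\Gamma[a-(i-1)\beta/2],\qquad
  [a]_\kappa^\beta=\prod_{i=1}^m\bigl(a-(i-1)\beta/2\bigr)_{k_i},
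$$
where $(b)_j=b(b+1)\cdots(b+j-1)$, and define on $\cone$ the measure
$$
  \nu(d\bS)=|\bS|^{a-p}(d\bS)/\Gamma_m^\beta[a].
$$

Let $\Delta_i(\bS)$ be the leading principal minor of order $i$, and let
$q_\kappa=\prod_{i=1}^m\Delta_i^{k_i-k_{i+1}}$, with $k_{m+1}=0$. The Jack, or zonal,
polynomials of the cone are defined by
\begin{equation}\label{defC}
  C_\kappa^\beta(\bS)=c_\kappa\int q_\kappa(\bH^*\bS\bH)\,(d\bH),\qquad
  \sum_{\kappa}C_\kappa^\beta(\bS)=(\tr\bS)^k,
\end{equation}
see \citet{gr:87} and \citet[Sections XI.3 and XI.5]{fk:94}. Here $(d\bH)$ is the Haar
probability on the group $\bH^*\bH=\bI_m$, and the second identity, a sum over the partitions of
$k$, fixes the constants $c_\kappa$. For positive semidefinite $\bB$, as usual,
$C_\kappa^\beta(\bB\bS)$ means $C_\kappa^\beta(\bB^{1/2}\bS\bB^{1/2})$.

We use the uniqueness theorem for Laplace transforms: two measures on the closure of $\cone$
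coincide if they give the same finite integral to $e^{-\ip{\bZ}{\bS}}$ for every $\bZ\in\cone$.
On separating positive and negative parts, the same holds for signed densities whose transforms
converge absolutely.

\subsection{Some results on integration}\label{sec22}

\begin{lem}\label{lemG}
For $n\geq1$, $\bZ\in\cone$ and $\bA\in\mathfrak F^{n\times m}$,
\begin{equation}\label{G}
  \int_{\mathfrak F^{n\times m}}e^{-\ip{\bZ}{\bY^*\bY}+2\ip{\bA}{\bY}}(d\bY)
  =\pi^{\beta mn/2}|\bZ|^{-\beta n/2}e^{\ip{\bZ^{-1}}{\bA^*\bA}}.
\end{equation}
\end{lem}
\begin{proof}
The real linear map $R_{\bZ}:\bY\mapsto\bY\bZ$ is symmetric, has inverse $R_{\bZ^{-1}}$, and has
the eigenvalues of $\bZ$, each repeated $\beta n$ times. Since
$\ip{\bZ}{\bY^*\bY}=\ip{\bY}{R_{\bZ}\bY}$, this is the ordinary Gaussian integral on
$\mathbb R^{\beta mn}$.
\end{proof}

\begin{lem}\label{lemq}
For $a>p-1$ and $\bZ\in\cone$,
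\begin{equation}\label{q}
  \int e^{-\ip{\bZ}{\bS}}q_\kappa(\bS)\,\nu(d\bS)=[a]_\kappa^\beta\,|\bZ|^{-a}q_\kappa(\bZ^{-1}).
\end{equation}
\end{lem}
\begin{proof}
For $m=1$ this is Euler's integral. For $m>1$ we use induction. With row vectors $\bx$ and $\bw$,
write
$$
  \bS=\begin{pmatrix}s&\bx\\ \bx^*&\bT+\bx^*\bx/s\end{pmatrix},\qquad
  \bZ=\begin{pmatrix}z&\bw\\ \bw^*&\bZ_1\end{pmatrix},\qquad
  \zeta=z-\bw\bZ_1^{-1}\bw^*.
$$
The cone is given by $s>0$, $\bT\in\mathfrak P_{m-1}^\beta$, and $(d\bS)=ds\,(d\bx)(d\bT)$
because the last block has only been translated. Put $a'=a-\beta/2$ and
$\kappa'=(k_2,\dots,k_m)$. Since $\Delta_i(\bS)=s\Delta_{i-1}(\bT)$, we have $|\bS|=s|\bT|$ and
$q_\kappa(\bS)=s^{k_1}q_{\kappa'}(\bT)$. Also
$$
  \ip{\bZ}{\bS}=zs+2\ip{\bw}{\bx}+\ip{\bZ_1/s}{\bx^*\bx}+\ip{\bZ_1}{\bT}.
$$
By (\ref{G}) with one row, the integral over $\bx$ is
$(\pi s)^{p-1}|\bZ_1|^{-\beta/2}e^{s(z-\zeta)}$. The integral over $s$ is then Euler's, and that
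over $\bT$ is (\ref{q}) for $m-1$, $a'$ and $\kappa'$. Thus $\Gamma_m^\beta[a]$ times the left
side of (\ref{q}) equals
$$
  \pi^{p-1}\Gamma[a+k_1]\,\Gamma_{m-1}^\beta[a']\,[a']_{\kappa'}^\beta\;\cdot\;
  (\zeta|\bZ_1|)^{-a}\;\cdot\;\zeta^{-k_1}q_{\kappa'}(\bZ_1^{-1}).
$$
The first factor is $\Gamma_m^\beta[a][a]_\kappa^\beta$ and the second is $|\bZ|^{-a}$. The third
is $q_\kappa(\bZ^{-1})$, because by block inversion the coordinates $(s,\bT)$ of $\bZ^{-1}$ are
$(\zeta^{-1},\bZ_1^{-1})$.
\end{proof}

Integrals of this kind, and their evaluation by induction on the order, go back to \citet{i:33}
and \citet{be:56}. For general cones see \citet{g:64}.

\begin{lem}\label{lemC}
For $a>p-1$, $\bZ\in\cone$ and positive semidefinite $\bB$,
\begin{equation}\label{C}
  \int e^{-\ip{\bZ}{\bS}}C_\kappa^\beta(\bB\bS)\,\nu(d\bS)
  =[a]_\kappa^\beta\,|\bZ|^{-a}C_\kappa^\beta(\bB\bZ^{-1}).
\end{equation}
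\end{lem}
\begin{proof}
By (\ref{q}), $P_{\bPsi}(d\bS)=|\bPsi|^{-a}e^{-\ip{\bPsi^{-1}}{\bS}}\nu(d\bS)$ is a probability
for each $\bPsi\in\cone$, and under it $q_\kappa$ has mean $[a]_\kappa^\beta q_\kappa(\bPsi)$. For
invertible $\bG$, the map $g(\bS)=\bG^*\bS\bG$ is a linear bijection of the cone. It multiplies
$(d\bS)$ and $|\bS|$ by constants, and
$\ip{g(\bPsi)^{-1}}{g(\bS)}=\ip{\bPsi^{-1}}{\bS}$. So it carries $P_{\bPsi}$ to a multiple of
$P_{g(\bPsi)}$, and the multiple must be $1$. Hence
$$
  \int q_\kappa(g(\bS))\,P_{\bPsi}(d\bS)=[a]_\kappa^\beta\,q_\kappa(g(\bPsi)).
$$
For invertible $\bB$, take $\bPsi=\bZ^{-1}$ and $\bG=\bB^{1/2}\bH$, and average over $\bH$. Both
sides of (\ref{C}) are polynomials in the real coordinates of $\bB^{1/2}$, so the singular case
follows by continuity.
\end{proof}

Formula (\ref{C}) is due to \citet{c:63} in the real case; see \citet{gr:87} and
\citet[Chapter XI]{fk:94} for the others.

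\section{Wishart distribution}\label{sec3}

Let $n\geq m$, $\bmu\in\mathfrak F^{n\times m}$, $\bSig\in\cone$ and
$\bThe\in\mathfrak P_n^\beta$. An $n\times m$ random matrix $\bX$ is elliptically contoured, with
Borel generator $h:[0,\infty)\to[0,\infty)$, if it has the density
$$
  \frac{C^\beta(m,n)}{|\bSig|^{\beta n/2}|\bThe|^{\beta m/2}}\,
  h\bigl(\tr\bSig^{-1}(\bX-\bmu)^*\bThe^{-1}(\bX-\bmu)\bigr),
$$
where $C^\beta(m,n)$ is the normalising constant. Equivalently, with $\bM=\bThe^{-1/2}\bmu$, the
matrix $\bY=\bThe^{-1/2}\bX$ has the density
\begin{equation}\label{Y}
  C^\beta(m,n)\,|\bSig|^{-\beta n/2}\,h\bigl(\ip{\bY-\bM}{(\bY-\bM)\bSig^{-1}}\bigr).
\end{equation}
Set
$$
  \bS=\bX^*\bThe^{-1}\bX=\bY^*\bY,\qquad
  \bOme=\bSig^{-1}\bmu^*\bThe^{-1}\bmu=\bSig^{-1}(\bM^*\bM).
$$
For $\beta=8$ the unbracketed products are ambiguous. We then take (\ref{Y}) as the definition of
the model, with $\bS=\bY^*\bY$ and $\bOme=\bSig^{-1}(\bM^*\bM)$; this is the form in which
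\citet{dg:10a} use it in their proof. Finally, let
$$
  v=v(\bS)=\tr\bSig^{-1}\bS+\tr\bOme,\qquad
  r=r(\bS)=2\sqrt{(\tr\bSig^{-1}\bS)(\tr\bOme)}\;\leq v.
$$

\begin{thm}\label{main}
Let $n\geq m$, and let $\beta\in\{1,2,4\}$, or $\beta=8$ and $m\leq2$. Then $\bS$ has a density
on $\cone$. At almost every point $\bS$ for which
\begin{equation}\label{T}
  h(v+u)=\sum_{j=0}^\infty\frac{h^{(j)}(v)}{j!}\,u^j\qquad\text{for }|u|\leq r,
\end{equation}
this density is equal to
\begin{equation}\label{gw}
  \frac{\pi^{\beta mn/2}C^\beta(m,n)}{\Gamma_m^\beta[\beta n/2]\,|\bSig|^{\beta n/2}}\,
  |\bS|^{\beta(n-m+1)/2-1}\sum_{k=0}^\infty\frac{h^{(2k)}(v)}{k!}
  \sum_\kappa\frac{C_\kappa^\beta(\bOme\bSig^{-1}\bS)}{[\beta n/2]_\kappa^\beta},
\end{equation}
where the inner sum is over the partitions of $k$ into at most $m$ parts.
\end{thm}

\begin{proof}
Put $a=\beta n/2>p-1$, $\bA=\bM\bSig^{-1}$, $\bB=\bA^*\bA=\bOme\bSig^{-1}$ and
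$u(\bY)=2\ip{\bA}{\bY}$. The argument of $h$ in (\ref{Y}) is $v(\bY^*\bY)-u(\bY)$, and
$|u(\bY)|\leq r(\bY^*\bY)$ by the Cauchy--Schwarz inequality for the form
$\ip{\bY}{\bY'\bSig^{-1}}$.

\emph{Conditioning.} By (\ref{G}) with $\bA=\mathbf 0$ and (\ref{q}) with $\kappa=0$, the image
of $\pi^{-ma}(d\bY)$ under $\bY\mapsto\bY^*\bY$ has the same Laplace transform $|\bZ|^{-a}$ as
$\nu$. It is therefore $\nu$. Let $\rho_{\bS}$ be the conditional law of $u(\bY)$ given
$\bY^*\bY=\bS$ under the normal density $\pi^{-ma}\etr(-\bY^*\bY)$. For almost every $\bS$ it is
carried by $[-r,r]$. The normal density is a positive function of $\bY^*\bY$, so it can be
divided out, and for every Borel $F\geq0$
\begin{equation}\label{dis}
  \int F(\bY^*\bY,u(\bY))\,(d\bY)=\pi^{ma}\iint F(\bS,u)\,\rho_{\bS}(du)\,\nu(d\bS).
\end{equation}
Taking $F=1_E(\bS)h(v-u)$ for Borel sets $E$, we see that under (\ref{Y}) the law of $\bS$ is
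\begin{equation}\label{law}
  \pi^{ma}C^\beta(m,n)|\bSig|^{-a}\left(\int h(v-u)\,\rho_{\bS}(du)\right)\nu(d\bS).
\end{equation}

\emph{Moments.} By (\ref{dis}), and (\ref{G}) with $t\bA$ in place of $\bA$,
$$
  \iint e^{-\ip{\bZ}{\bS}+tu}\rho_{\bS}(du)\,\nu(d\bS)=|\bZ|^{-a}\exp(t^2\tr\bB\bZ^{-1})
$$
for all real $t$. Since $e^{|tu|}\leq e^{tu}+e^{-tu}$, we may compare powers of $t$. With respect
to $\nu$, the function $\bS\mapsto\int u^j\rho_{\bS}(du)/j!$ thus has Laplace transform $0$ if
$j$ is odd, and
$$
  \frac{|\bZ|^{-a}}{k!}(\tr\bB\bZ^{-1})^k
  =\frac{|\bZ|^{-a}}{k!}\sum_\kappa C_\kappa^\beta(\bB\bZ^{-1})
$$
if $j=2k$. By (\ref{C}) and uniqueness, for almost every $\bS$ the odd moments of $\rho_{\bS}$
vanish, and
\begin{equation}\label{mom}
  \int\frac{u^{2k}}{(2k)!}\,\rho_{\bS}(du)
  =\frac1{k!}\sum_\kappa\frac{C_\kappa^\beta(\bB\bS)}{[a]_\kappa^\beta},\qquad k=0,1,\dots
\end{equation}

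\emph{Expansion.} Where (\ref{T}) holds, the series converges uniformly on $[-r,r]$ by Abel's
theorem. Integrating it term by term in (\ref{law}) and using (\ref{mom}) gives (\ref{gw}).
\end{proof}

Formula (\ref{gw}) is that of \citet[Theorem 3.1]{dg:10a}, with the sum over $\kappa$ written
out as in their proof. Condition (\ref{T}) is their power series assumption, required only on
the interval to which the cross term is confined. Since $r<v$ off the hyperplane
$\tr\bSig^{-1}\bS=\tr\bOme$, it holds almost everywhere whenever $h$ extends holomorphically to
the right half-plane. This includes the normal, Pearson type VII, Kotz and power exponential
generators.

Smoothness of $h$ would not be enough: if $\bmu\neq\mathbf 0$ and $h$ vanishes on
$[\tr\bOme,\infty)$, then every term of (\ref{gw}) is zero. Formula (\ref{law}), however, holds
for every generator. In the central case $r=0$, and it gives the term $k=0$ of (\ref{gw}) with no
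regularity assumption.

\begin{cor}
Let $\beta$, $m$ and $n$ be as in Theorem \ref{main}, and let $\bX$ be normal, that is,
$h(u)=e^{-\beta u/2}$. Then $\bS$ has the density
$$
  \frac{|\bS|^{\beta(n-m+1)/2-1}\etr\{-\beta(\bSig^{-1}\bS+\bOme)/2\}}
  {(2/\beta)^{\beta mn/2}\,\Gamma_m^\beta[\beta n/2]\,|\bSig|^{\beta n/2}}\;
  {}_0F_1^\beta\bigl(\beta n/2;\beta^2\bOme\bSig^{-1}\bS/4\bigr),
$$
where ${}_0F_1^\beta(a;\bT)=\sum_k\sum_\kappa C_\kappa^\beta(\bT)/(k!\,[a]_\kappa^\beta)$.
\end{cor}
\begin{proof}
Here $h$ is entire, $h^{(2k)}=(\beta^2/4)^kh$ and $C^\beta(m,n)=(2\pi/\beta)^{-\beta mn/2}$, and
$C_\kappa^\beta$ is homogeneous of degree $k$.
\end{proof}

This is the density of \citet{h:55} and \citet{j:61} for $\beta=1$, and of \citet{j:64} for
$\beta=2$.

\section{The octonion case}\label{sec4}

\subsection{Order at most two}\label{sec41}

Let $\beta=8$. For $m=1$ the Hermitian matrices are real numbers and nothing changes. For $m=2$,
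write a Hermitian matrix as
$$
  \bZ=t\bI+\bZ_0,\qquad\bZ_0=\begin{pmatrix}d&w\\ \bar w&-d\end{pmatrix},\qquad
  \delta=\sqrt{d^2+\|w\|^2}.
$$
Its eigenvalues are $t\pm\delta$, and $\mathfrak P_2^8$ is the Lorentz cone $t>\delta$. Its
closure contains every $\bY^*\bY$, by the Cauchy--Schwarz inequality. The average in (\ref{defC})
is taken over the rotations of $(d,w)\in\mathbb R^9$, as in \citet{fk:94}.

Any two octonions lie in a subalgebra isomorphic to the quaternions, and $\re(xy)=\re(yx)$,
$\re((xy)z)=\re(x(yz))$; see \citet{b:02}. Consequently a matrix identity involving only two
Hermitian $2\times2$ matrices, their inverses and their square roots holds just as it does over
the quaternions. This gives a meaning to $\bOme\bSig^{-1}$ and $C_\kappa^8(\bB\bS)$, and covers
the algebra in Lemma \ref{lemq}. Three steps remain to be checked.

\emph{Lemma \ref{lemG}.} The rules for real parts show that $R_{\bZ}$ is symmetric and that
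$\ip{\bY}{R_{\bZ}\bY}=\ip{\bZ}{\bY^*\bY}$. On each row, $R_{\bZ_0}$ acts by
$$
  (y_1,y_2)\longmapsto(dy_1+y_2\bar w,\;y_1w-dy_2).
$$
It has trace zero, and its square is $\delta^2$ times the identity because
$(yw)\bar w=(y\bar w)w=\|w\|^2y$. Hence $R_{\bZ}$ has eigenvalues $t\pm\delta$, each repeated
$8n$ times. Moreover $R_{\bZ}^{-1}=R_{\bZ^{-1}}$ and $R_{\bZ}^2=R_{\bZ^2}$.

\emph{Lemma \ref{lemC}.} Let $g$ be $\bS\mapsto\bB^{1/2}\bS\bB^{1/2}$ followed by a rotation. It
is a linear bijection of the cone and multiplies $|\bS|$ by a constant. It therefore preserves
$\ip{\bPsi^{-1}}{\bS}$, which is the derivative of $\log|\bPsi+\varepsilon\bS|$ at
$\varepsilon=0$. Nothing else about $g$ was used.

\emph{The identity $\bA^*\bA=\bOme\bSig^{-1}$.} Polarising $R_{\bZ}^2=R_{\bZ^2}$ shows that
$\bZ\mapsto R_{\bZ}$ preserves the product $\bU\circ\bZ=(\bU\bZ+\bZ\bU)/2$. Since
$$
  \bU\bZ\bU=2\bU\circ(\bU\circ\bZ)-\bU^2\circ\bZ,
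$$
we obtain $R_{\bU}R_{\bZ}R_{\bU}=R_{\bU\bZ\bU}$. The map $\bZ\mapsto\bU\circ\bZ$ is symmetric by
the rules for real parts, and hence so is $\bZ\mapsto\bU\bZ\bU$. With $\bU=\bSig^{-1}$, for every
Hermitian $\bZ$,
$$
  \ip{\bZ}{\bA^*\bA}=\ip{\bM}{R_{\bU}R_{\bZ}R_{\bU}\bM}=\ip{\bU\bZ\bU}{\bM^*\bM}
  =\ip{\bZ}{\bU(\bM^*\bM)\bU}.
$$
This is the required identity, and the proof of Theorem \ref{main} is complete for $\beta=8$,
$m\leq2$.

\subsection{Order at least three}\label{sec42}

\begin{prop}\label{fail}
Let $\beta=8$ and $m\geq3$, and let $\bY$ have an almost everywhere positive density, for example
the standard normal one. With positive probability, the leading $3\times3$ block of $\bY^*\bY$
has a negative determinant and its quadratic form takes a negative value. In particular
$\bY^*\bY$ has no probability density on the positive definite matrices.
\end{prop}
\begin{proof}
Let $\mathsf i,\mathsf j,\mathsf l$ be the standard generators of the octonions, and put
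$e=\mathsf{ij}$ and $f=\mathsf{jl}$. Then $ef=\mathsf{il}$, and $e,f$ are anticommuting imaginary
units which generate a copy of the quaternions. Let $\bY_0$ have first row
$(\mathsf i,\mathsf j,\mathsf l,0,\dots,0)$ and all other rows zero. The leading block of
$\bY_0^*\bY_0$ is the quaternion matrix
$$
  \begin{pmatrix}1&-e&-ef\\ e&1&-f\\ ef&f&1\end{pmatrix}
  =\bD\begin{pmatrix}1&-1&-1\\ -1&1&-1\\ -1&-1&1\end{pmatrix}\bD^*,\qquad
  \bD=\diag(1,-e,-ef).
$$
Its eigenvalues are $2,2,-1$. Its determinant is $-4$, and its quadratic form equals $-3$ at
$(1,-e,-ef)^T$. By continuity both quantities are negative on a neighbourhood of $\bY_0$.
\end{proof}

\citet{f:17} obtained the central octonion density for $m=2$, and observed the loss of
positivity for $m=3$ by simulation, using triangular matrices.

\section*{Conclusions}

For a generator satisfying (\ref{T}), the noncentral generalised Wishart series is a Taylor
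series in one real variable, averaged over the conditional law of that variable given $\bS$. The
moments of this law follow from the Gaussian integral, Euler's integral and the uniqueness of
Laplace transforms. The argument applies for all $n\geq m$ in the real, complex and quaternion
cases. In the octonion case it applies for $m\leq2$, and Proposition \ref{fail} shows that this
restriction belongs to the theorem and not to the method.

\end{document}
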